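\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\bm}{\boldsymbol}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Rbb}{\mathbb{R}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Samplet matrix algebra by elementary means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Harbrecht, Multerer, Schenk and Schwab proved that two samplet compressed
matrices of size $N$ can be multiplied on their compression pattern in cost
$\Ocal(N\log^2N)$. We give a simpler proof. Each scalar product of two entries
is charged to the finest of its three indices, which leaves $\Ocal(\log N)$
choices for each of the other two. Combined with fast rectangular matrix
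multiplication, the same count lowers the number of arithmetic operations to
$\Ocal(N\log^{1+\varepsilon}N)$. As a complement, we show without
pseudodifferential calculus that products, regularized inverses and smooth
functions of kernel matrices are compressible.
\end{abstract}

\maketitle

\section{Introduction}
\emph{Samplets} are orthonormal multiresolution bases on scattered data, built
in \cite{HM21} on the model of the wavelets of \cite{TW03}. In samplet
coordinates, a kernel matrix on $N$ quasi-uniform points is well approximated by
its restriction to a \emph{compression pattern} with $\Ocal(N\log N)$ entries.
Harbrecht, Multerer, Schenk and Schwab \cite{HMSS} developed an arithmetic for
such matrices. Their main complexity result, \cite[Theorem~4.3]{HMSS}, states
that the product of two compressed matrices can be computed exactly on the
pattern in cost $\Ocal(N\log^2N)$.

Their proof, the only one known to us, proceeds by entries of the product. It
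uses three counts: the coarser neighbors of a samplet, its finer neighbors, and
the entries in each block of two levels. The resulting costs depend on the order
of the three levels involved and are summed over all of them. In this article,
we show that the first count suffices. It follows from a packing argument
(Lemma~\ref{lem:near}), and the theorem is then a single inequality
(Theorem~\ref{thm:product}). Finer neighbors, level blocks, case distinctions and
nested sums all disappear. The argument also tells us how to find the required
entries in memory, and it leads to the sharper operation count
$\Ocal(N\log^{1+\varepsilon}N)$.

The device behind this is classical in graph theory: triangles are counted by
ordering the vertices and assigning each triangle to an extreme vertex, compare
Chiba and Nishizeki \cite{CN85}. Matrix products on a prescribed pattern are
treated in terms of triangles by Gupta et al.\ \cite{GKSSV}, who consider
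patterns of bounded degeneracy in a distributed model and also collect triangles
into dense products. In numerical analysis, the closest work is that of
Sch\"afer, Sullivan and Owhadi \cite{SSO21}, where a related count gives the cost
$\Ocal(N\log^2N)$ for an incomplete Cholesky factorization on a similar pattern.
Our contribution is to apply this point of view to the samplet algebra.

The arithmetic is useful because the exact results are again compressible. In
\cite{HMSS}, see also \cite[Section~3.3]{HKM24}, this is inferred from the
calculus of the underlying pseudodifferential operators. We add a direct proof
for the matrices themselves. It rests on the observation that the compression
discards an entry only if both of its samplets are fine.

Section~\ref{sec:pattern} fixes the setting and contains the packing argument.
The main theorem is proved in Section~\ref{sec:algebra}.
Section~\ref{sec:closure}, on which the earlier sections do not depend, deals
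with compressibility, and Section~\ref{sec:conclusion} concludes.

We write $A\lesssim B$ if $A\le cB$ with a constant $c$ that is independent of
$N$, of the points, clusters and levels under consideration, and of the
parameters $\eta$ and $\mu$ below. If $B\lesssim A$ holds as well, we write
$A\sim B$. In the $\Ocal$-notation, $\eta$ is regarded as fixed.

\section{Samplet matrix compression}\label{sec:pattern}
\subsection{Samplets}
We work in the setting of \cite{HMSS}. Let $X$ be a set of $N\ge2$ points in a
bounded domain $\Omega\subset\Rbb^d$. We assume that $X$ is
\emph{quasi-uniform}, i.e., its separation radius $q_X$ is comparable to its
fill distance. Then $N$ balls of radius $\sim q_X$ cover $\Omega$, whence
$q_X\gtrsim N^{-1/d}$. Comparing volumes, we obtain for every ball
\begin{equation}\label{eq:ball}
 |X\cap B({\bm z},\rho)|\le(1+\rho/q_X)^d\lesssim N\rho^d
 \quad\text{if }\rho\gtrsim N^{-1/d}.
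\end{equation}
Quasi-uniformity enters only through \eqref{eq:ball}. For data on a manifold,
$d$ is to be read as its dimension.

A \emph{cluster tree} is a binary tree with root $X$ in which each inner node is
the disjoint union of its sons. The \emph{level} $j_\nu$ of a cluster $\nu$ is
its distance from the root, and $J$ is the largest level. As in \cite{HMSS}, the
tree is balanced and the diameters are tied to the levels:
\begin{equation}\label{eq:tree}
 2^J\sim N,\qquad |\nu|\sim2^{-j_\nu}N,\qquad\diam(\nu)\sim2^{-j_\nu/d}.
\end{equation}

A \emph{samplet basis} is given by orthonormal vectors
${\bm\omega}_1,\ldots,{\bm\omega}_N\in\Rbb^X$. Each ${\bm\omega}_n$ belongs to a
cluster $\nu_n$, outside of which it vanishes, and a bounded number of basis
elements belongs to each cluster. The level of the index $n$ is that of $\nu_n$,
and we number the basis from coarse to fine. Except at the root, the vectors
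${\bm\omega}_n$ are orthogonal to the polynomials of degree at most $q$. These
\emph{vanishing moments} are needed only in Section~\ref{sec:closure}.

\subsection{The compression pattern}
Given $\eta>0$, we call two clusters \emph{near} if
\begin{equation}\label{eq:near}
 \dist(\nu,\nu')<\eta\max\{\diam(\nu),\diam(\nu')\}.
\end{equation}
An index $n$ inherits this relation from $\nu_n$. The \emph{compression pattern}
consists of all pairs of near indices. It is symmetric and contains the diagonal.
For ${\bm M}\in\Rbb^{N\times N}$, we obtain ${\bm M}^\eta$ by setting the entries
outside the pattern to zero, and ${\bm M}$ is \emph{$S$-compressed} if
${\bm M}={\bm M}^\eta$.

\begin{lemma}\label{lem:near}
On each level $\ell\le j_\nu$, the number of indices near a cluster $\nu$ is
$\lesssim(1+\eta)^d$. In particular, the sets
$U_n:=\{r\le n: r\text{ is near }n\}$ satisfy
\[
 D:=\max_n|U_n|\lesssim(1+\eta)^d\log N.
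\]
\end{lemma}

\begin{proof}
By \eqref{eq:tree} and \eqref{eq:near}, the clusters on level $\ell$ that are
near $\nu$ lie in one ball of radius $\sim(1+\eta)2^{-\ell/d}$ around a point of
$\nu$. They are disjoint and have $\sim2^{-\ell}N$ points each, while the ball
contains $\lesssim(1+\eta)^d2^{-\ell}N$ points by \eqref{eq:ball}. This gives the
first claim. The second follows as there are $J+1\lesssim\log N$ levels.
\end{proof}

\section{Samplet matrix algebra}\label{sec:algebra}
\subsection{Addition and multiplication}
The pattern has at most $2ND$ entries, so addition costs $\Ocal(N\log N)$. For
the multiplication, we count triples instead of pairs. The following statement
is \cite[Theorem~4.3]{HMSS}, with the dependence on $\eta$ made explicit.

\begin{theorem}\label{thm:product}
Let ${\bm A}=[a_{rs}]$ and ${\bm B}=[b_{st}]$ be $S$-compressed matrices. Then
$({\bm A}{\bm B})^\eta=[c_{rt}]$ can be computed exactly in cost
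$\Ocal(N\log^2N)$. More precisely,
\[
 3ND^2\lesssim(1+\eta)^{2d}N\log^2N
\]
multiplications and as many additions are sufficient.
\end{theorem}

\begin{proof}
A term $a_{rs}b_{st}$ contributes to $c_{rt}$ only if $r,s,t$ are pairwise near.
If $n$ is the largest of these indices, the other two therefore lie in $U_n$.
There are $N$ choices for $n$, three for its position in the triple $(r,s,t)$,
and at most $D^2$ for the other two indices. Hence, there are at most $3ND^2$
terms.
\end{proof}

\subsection{Algorithmic aspects}
As in \cite{HMSS}, we have counted arithmetic operations. Locating the operands
is no more expensive. Store the entries at the positions $(r,n)$ and $(n,r)$,
$r\in U_n$, along with the list $U_n$, and start from $c_{rt}=0$. For
$n=1,\ldots,N$, proceed as follows.
\begin{enumerate}
\item Record the positions of the elements of $U_n$ in a work array of length
$N$. Scan the lists $U_r$, $r\in U_n$, to fill a dense table with the addresses
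of all pattern entries in $U_n\times U_n$. Then erase the records.
\item For each pairwise near triple $(r,s,t)\in U_n^3$ that contains $n$, add
$a_{rs}b_{st}$ to $c_{rt}$.
\end{enumerate}
Both steps take $\lesssim D^2$ operations, and each contributing triple is
processed exactly once, namely for $n=\max\{r,s,t\}$.

Fine indices with a common ancestor share their coarse neighbors. Most terms can
thus be collected into dense products. We use the following result of Lotti and
Romani \cite{LR83}: for each $\varepsilon>0$, there is an integer $k\ge1$ such
that a dense matrix product with dimensions $L^k,L,L$, in any order, takes
$\Ocal(L^{k+1+\varepsilon})$ arithmetic operations. The resulting improvement is
asymptotic, and we claim no practical gain.

\begin{corollary}\label{cor:fast}
For each $\varepsilon>0$, the matrix $({\bm A}{\bm B})^\eta$ can be computed
exactly with $\Ocal(N\log^{1+\varepsilon}N)$ arithmetic operations.
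\end{corollary}

\begin{proof}
Let $L:=J+1$ and choose an integer $p\ge1$ with $2^p\sim L^k$. Consider first the
pairwise near triples whose two largest indices are less than $p$ levels apart.
Given the largest index, Lemma~\ref{lem:near} leaves $\Ocal(p)$ choices for the
second largest. We evaluate these $\Ocal(NpD)=\Ocal(NL\log(2L))$ terms directly.

For any other pairwise near triple, let $n$ be the largest index and $\tau$ the
ancestor of $\nu_n$ that lies $p$ levels higher. Then $n$ is in the set $G$ of
indices belonging to the descendants of $\tau$ on level $j_\tau+p$. Since
$\tau\supset\nu_n$, the other two indices are in the set $V$ of indices near
$\tau$ with level at most $j_\tau$. The terms associated with $\tau$ are thus
summed, each exactly once, by the products of submatrices
\[
 {\bm A}_{GV}{\bm B}_{VV},\qquad{\bm A}_{VG}{\bm B}_{GV},\qquad
 {\bm A}_{VV}{\bm B}_{VG},
\]
restricted to the pattern, and these contain no other nonzero terms. We have
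$|G|=\Ocal(L^k)$ and, by Lemma~\ref{lem:near}, $|V|=\Ocal(L)$. Hence, each of the
$\Ocal(2^{J-p})=\Ocal(N/L^k)$ clusters $\tau$ costs
$\Ocal(L^{k+1+\varepsilon})$ operations.
\end{proof}

\section{Compressibility of products and matrix functions}\label{sec:closure}
\subsection{Kernel matrices}
Set $m:=q+1$. Let $\kappa$ be a bounded, symmetric kernel on a bounded, open,
convex set containing $\Omega$. As in \cite{HMSS}, we require it to be
\emph{asymptotically smooth}, i.e., to have continuous derivatives with
\begin{equation}\label{eq:smooth}
 |\partial_{\bm x}^{\bm\alpha}\partial_{\bm y}^{\bm\beta}\kappa({\bm x},{\bm y})|
 \lesssim\|{\bm x}-{\bm y}\|^{-|\bm\alpha|-|\bm\beta|},
 \qquad{\bm x}\ne{\bm y},\quad|\bm\alpha|,|\bm\beta|\le m.
\end{equation}
To profit from smoothness across the diagonal, we fix $\theta\in[0,m]$ such that
\begin{equation}\label{eq:theta}
 |\partial_{\bm x}^{\bm\alpha}\kappa({\bm x},{\bm y})|
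 \lesssim\|{\bm x}-{\bm y}\|^{\theta-m},\qquad
 |\kappa({\bm x},{\bm y})-p_{{\bm y},{\bm z}}({\bm x})|
 \lesssim\|{\bm x}-{\bm z}\|^{\theta}.
\end{equation}
The first bound is required for $|\bm\alpha|=m$ and ${\bm x}\ne{\bm y}$, the
second for all ${\bm x},{\bm y},{\bm z}$ with suitable polynomials
$p_{{\bm y},{\bm z}}$ of degree at most $q$. This is no additional restriction,
since $\theta=0$ and $p_{{\bm y},{\bm z}}=0$ are always possible. For a Mat\'ern
kernel, any $\theta\le m$ below twice the smoothness parameter will do. Finally,
we fix $\gamma$ with
\[
 0<\gamma\le m,\qquad\gamma<\theta+d/2.
\]

We scale the kernel by $1/N$, as is done in the experiments of \cite{HMSS}. The
kernel matrix ${\bm K}=[k_{rs}]$ in samplet coordinates then has the entries
\[
 k_{rs}:=\frac1N\sum_{{\bm x},{\bm y}\in X}
 \omega_r({\bm x})\kappa({\bm x},{\bm y})\omega_s({\bm y}),
\]
and $\|{\bm K}\|_F\lesssim1$ by orthonormality. The compression error
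$E({\bm M}):=\|{\bm M}-{\bm M}^\eta\|_F$ is a seminorm with $E({\bm I})=0$.

Call an index \emph{fine} if it occurs in some pair outside the pattern, and let
${\bm P}$ be the coordinate projection onto the fine indices. Then
\begin{equation}\label{eq:corner}
 E({\bm M})\le\|{\bm P}{\bm M}{\bm P}\|_F\quad\text{for all }{\bm M}.
\end{equation}
By \eqref{eq:near}, a fine index $n$ does not belong to the root, and
$h_n:=\diam(\nu_n)$ is at most $\diam(\Omega)/\eta$.

The first estimate below is the known compression bound, see \cite{HM21} and,
for the version without a logarithm, \cite{HM25}. We prove it for completeness.

\begin{lemma}\label{lem:kernel}
There holds $E({\bm K})\lesssim\eta^{-2m}$ and
$\|{\bm P}{\bm K}\|_F\lesssim\eta^{-\gamma}$.
\end{lemma}

\begin{proof}
We use throughout that $\|{\bm\omega}_n\|_1^2\le|\nu_n|$. For the first estimate,
we may assume $\eta\ge4$, since $E({\bm K})\le\|{\bm K}\|_F\lesssim1$. If $r$ and
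$s$ are not near, all distances between points of the convex hulls of $\nu_r$
and $\nu_s$ then lie between $\frac12$ and $\frac32$ times $\dist(\nu_r,\nu_s)$.
Taylor expansion in both variables, the vanishing moments and \eqref{eq:smooth}
give
\[
 k_{rs}^2\lesssim\frac{|\nu_r||\nu_s|}{N^2}
 \frac{(h_rh_s)^{2m}}{\dist(\nu_r,\nu_s)^{4m}}
 \lesssim\frac1{N^2}\sum_{{\bm x}\in\nu_r}\sum_{{\bm y}\in\nu_s}
 \Big(\frac{h_r}{\|{\bm x}-{\bm y}\|}\Big)^{2m}
 \Big(\frac{h_s}{\|{\bm x}-{\bm y}\|}\Big)^{2m}.
\]
Both quotients in parentheses are at most $1/\eta$. For fixed
$({\bm x},{\bm y})$, a bounded number of indices $r$ and $s$ occurs per level, so
the sums over $r$ and over $s$ are bounded by geometric series of size
$\lesssim\eta^{-2m}$ each. Summing over $({\bm x},{\bm y})$ yields
$E({\bm K})^2\lesssim\eta^{-4m}$.

For the second estimate, let $n$ be fine, fix ${\bm z}\in\nu_n$, and set
$\rho_{\bm y}:=h_n+\|{\bm y}-{\bm z}\|$. We subtract from $\kappa(\cdot,{\bm y})$
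its Taylor polynomial of degree $q$ at ${\bm z}$ if $\|{\bm y}-{\bm z}\|>2h_n$,
and $p_{{\bm y},{\bm z}}$ otherwise. By \eqref{eq:theta}, the remainder on
$\nu_n$ is
$\lesssim h_n^m\rho_{\bm y}^{\theta-m}\le h_n^\gamma\rho_{\bm y}^{\theta-\gamma}$
in both cases. Orthonormality and the vanishing moments imply
\[
 \sum_{s=1}^Nk_{ns}^2
 =\frac1{N^2}\sum_{{\bm y}\in X}
 \Big(\sum_{{\bm x}\in\nu_n}\omega_n({\bm x})\kappa({\bm x},{\bm y})\Big)^2
 \lesssim\frac{|\nu_n|h_n^{2\gamma}}{N^2}
 \sum_{{\bm y}\in X}\rho_{\bm y}^{2(\theta-\gamma)}
 \lesssim\frac{|\nu_n|}{N}h_n^{2\gamma}.
\]
In the last step, we used that, by \eqref{eq:ball}, each dyadic shell
$\rho\le\rho_{\bm y}<2\rho$ with $h_n\le\rho\lesssim1$ contributes
$\lesssim N\rho^{d+2(\theta-\gamma)}$, where the exponent is positive. The fine
rows on level $j$ thus contribute $\lesssim2^{-2\gamma j/d}$ to
$\|{\bm P}{\bm K}\|_F^2$. Only levels with $2^{-j/d}\lesssim1/\eta$ occur, and
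the claim follows.
\end{proof}

\subsection{Products, inverses and matrix functions}
By \eqref{eq:corner}, any bounded matrix becomes compressible when it is placed
between two kernel matrices. This takes the place of the operator calculus.

\begin{theorem}\label{thm:closure}
Let ${\bm K}$ and $\widetilde{\bm K}$ stem from kernels as above. Then
$E({\bm K}\widetilde{\bm K})\lesssim\eta^{-2\gamma}$. If ${\bm K}$ is positive
semidefinite, then
\[
 E\big(f({\bm K})\big)\lesssim|f'(0)|\,\eta^{-2m}+\|f''\|_\infty\,\eta^{-2\gamma}
\]
uniformly in $f\in C^2([0,\|{\bm K}\|_2])$. In particular, for every $\mu>0$,
\[
 E\big(({\bm K}+\mu{\bm I})^{-1}\big)
 \lesssim\mu^{-2}\eta^{-2m}+\mu^{-3}\eta^{-2\gamma}.
\]
\end{theorem}

\begin{proof}
For any matrix ${\bm M}$, estimate \eqref{eq:corner}, the symmetry of
$\widetilde{\bm K}$ and Lemma~\ref{lem:kernel} give
\[
 E({\bm K}{\bm M}\widetilde{\bm K})
 \le\|{\bm P}{\bm K}\|_F\|{\bm M}\|_2\|\widetilde{\bm K}{\bm P}\|_F
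 \lesssim\|{\bm M}\|_2\,\eta^{-2\gamma}.
\]
The choice ${\bm M}={\bm I}$ settles the product. Next, write
$f(t)=f(0)+f'(0)t+t^2g(t)$ with $|g|\le\|f''\|_\infty/2$. Then
\[
 f({\bm K})=f(0){\bm I}+f'(0){\bm K}+{\bm K}g({\bm K}){\bm K},
 \qquad\|g({\bm K})\|_2\le\|f''\|_\infty/2,
\]
and we apply $E$ to each term. For the inverse, take $f(t)=1/(t+\mu)$.
\end{proof}

\begin{remark}
The theorem covers $({\bm K}+\mu{\bm I})^{\pm1/2}$ and $\exp({\bm K})$. It holds
for each $N$ and does not require the points to be asymptotically uniformly
distributed. If $m<\theta+d/2$, we may take $\gamma=m$ and recover the rate
$\eta^{-2m}$ of ${\bm K}$ itself. Otherwise, we prove only the slower rate
$\eta^{-2\gamma}$. Like \cite[Section~4.2]{HMSS}, we treat the inverse only for
$\mu>0$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
The cost bound for the $S$-formatted product is a consequence of one fact: a
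samplet has only $\Ocal(\log N)$ neighbors that are at least as coarse as itself.
Counting from the finest index gives $\Ocal(N\log N)$ near pairs, which is the
cost of addition, and $\Ocal(N\log^2N)$ pairwise near triples, which is the cost
of multiplication. The compressibility of products, regularized inverses and
matrix functions in the Frobenius norm follows from Taylor's formula, applied
once to the kernel and once to the function.

\end{document}
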